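# Screening Consistency of Simultaneous Orthogonal Matching Pursuit: A Residual Variance Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolar and Xing (2010) showed that Simultaneous Orthogonal Matching Pursuit (S-OMP) retains every relevant variable of an ultra-high dimensional Gaussian multi-task regression while selecting fewer variables than there are observations. We give a short, self-contained proof of their theorem, including its explicit number of steps and its probability bound. The proof rests on two facts. A model that misses a relevant variable can always lower its population residual variance by a fixed amount by adding one variable. Also, the residual sum of squares of any fixed model is a weighted sum of central chi-squared variables. One scalar Chernoff bound therefore suffices, with no sample eigenvalue bounds and no separation of signal from noise. The argument gives a finite-sample bound that does not depend on the number of outputs. It also gives the screening consistency of the modified Bayesian information criterion (BIC).

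## 1 Introduction

In multi-task regression, several outputs are explained by a common pool of input variables. The pool can be far larger than the sample, as when the expression levels of a group of genes are regressed on a genome's worth of markers. A common first step is to discard most of the inputs with a fast procedure. Following Fan and Lv (2008), such a procedure has the *sure screening* property if it keeps all the relevant inputs with probability tending to one.

Kolar and Xing (2010) established this property for a version of S-OMP (Tropp, Gilbert and Strauss, 2006). At each step, their procedure adds the variable that most reduces the residual sum of squares (RSS), totalled over the outputs. Their proof writes this reduction in terms of sample projections, splits it into a signal term and a noise term, and bounds each uniformly over small models.

This paper shows that the split is unnecessary. With a Gaussian design, the unexplained part of the signal is itself Gaussian and independent of the variables in the model, so it can be counted as noise. The RSS then estimates the population residual variance directly, and the greedy step can be analyzed in the population.

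### 1.1 Related Work

The proof of Kolar and Xing extends the single-output argument of Wang (2009). It works in rounds, one per relevant variable, and uses three probabilistic estimates:

- two-sided bounds on the sparse eigenvalues of the sample covariance matrices;
- a maximal inequality for the projected noise;
- a bound on the norm of the responses.

For a single output, Cheng, Feng, Li and Lian (2015) reduced the number of steps. Zhang, Jiang and Lan (2018) removed the rounds and obtained a number of steps proportional to the inverse square of the smallest non-zero coefficient. Theirs is the simplest earlier proof that we know, and it keeps all three estimates. Kozbur (2017) starts from a lemma of Das and Kempe (2011), and needs sample sparse eigenvalues together with a bound on the correlations between design and noise. The recent analysis of Li, Jia and Song (2026), which allows measurement error, also needs estimates of these two kinds.

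The ingredients of our proof have precedents. The first step is a population, multi-output form of the standard one-step estimate for greedy least squares (Shalev-Shwartz, Srebro and Zhang, 2010; Das and Kempe, 2011; Zhang, Jiang and Lan, 2018, Proposition 4). The chi-squared law in the second step is classical. Leeb (2008, Proposition 3.1) states it and uses it to evaluate many misspecified models at once. Bounding the length of a greedy search through a population quantity is also a familiar strategy (Bresler, 2015; Yu, Dong and Zhu, 2016). In particular, Kelner, Koehler, Meka and Moitra (2019) track the conditional variance in structured Gaussian graphical models, and control its empirical decrements by matrix concentration.

Our contribution is to combine these ideas so that: i) one scalar tail bound replaces the three estimates and proves the full theorem of Kolar and Xing; ii) the resulting bound does not involve the number of outputs, the largest eigenvalue or an upper bound on the coefficients; and iii) the same inequality handles the modified BIC. No result from the papers above is assumed.

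Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The model and notation

Write $[T]=\{1,\dots,T\}$. The model is

$$
\mathbf y_t=\mathbf X_t\boldsymbol\beta_t+\boldsymbol\epsilon_t,\qquad t\in[T], \tag{1}
$$

where $\mathbf X_t\in\mathbb R^{n\times p}$, $p\ge n$, and $\boldsymbol\epsilon_t$ is independent of $\mathbf X_t$. The designs of different outputs may be dependent, and in particular may be equal. As in Kolar and Xing (2010), all entries of $\mathbf y_t$ and $\mathbf X_t$ have mean zero and variance one.

Let $\mathbf B=[\boldsymbol\beta_1,\dots,\boldsymbol\beta_T]$ and $\|\mathbf B\|_{2,1}=\sum_j(\sum_t\beta_{t,j}^2)^{1/2}$. The strength of variable $j$ and the set of relevant variables are

$$
b_j=\frac1T\sum_{t}\beta_{t,j}^2,\qquad \mathcal M_*=\{j\in[p]:b_j>0\}.
$$

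We put $s=|\mathcal M_*|$ and assume $s\ge1$, since otherwise there is nothing to screen for. For $\mathcal M\subseteq[p]$, the matrix $\mathbf X_{t,\mathcal M}$ consists of the columns indexed by $\mathcal M$, and $\mathbf H_{t,\mathcal M}$ is the orthogonal projection onto their span. The extreme eigenvalues of a symmetric matrix are written $\Lambda_{\min}$ and $\Lambda_{\max}$.

### 2.2 Simultaneous Orthogonal Matching Pursuit

Define

$$
\mathrm{RSS}(\mathcal M)=\sum_{t}\|(\mathbf I-\mathbf H_{t,\mathcal M})\mathbf y_t\|_2^2 .
$$

Starting from $\mathcal M^{(0)}=\emptyset$, the algorithm sets, for $k=1,\dots,n-1$,

$$
\mathcal M^{(k)}=\mathcal M^{(k-1)}\cup\{\hat f_k\},\qquad
\hat f_k\in\operatorname*{argmin}_{j\notin\mathcal M^{(k-1)}}\mathrm{RSS}(\mathcal M^{(k-1)}\cup\{j\}).
$$

The reported model is $\mathcal M^{(\hat s)}$, where $\hat s\in\{0,\dots,n-1\}$ minimizes the modified BIC (Chen and Chen, 2008),

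$$
\mathrm{BIC}(\mathcal M^{(k)})=\log\frac{\mathrm{RSS}(\mathcal M^{(k)})}{nT}+\frac{k(\log n+2\log p)}{n}.
$$

## 3 Theory

### 3.1 Assumptions

The following are the conditions of Kolar and Xing. The constants do not depend on $n$. They are positive, except that we also allow the exponents to be zero.

**A1:** The vectors $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_T$ are independent with law $\mathcal N(0,\sigma^2\mathbf I)$.

**A2:** For each $t$, the rows of $\mathbf X_t$ are IID $\mathcal N(0,\boldsymbol\Sigma_t)$, and $\phi_{\min}\le\Lambda_{\min}(\boldsymbol\Sigma_t)\le\Lambda_{\max}(\boldsymbol\Sigma_t)\le\phi_{\max}$.

**A3:** $\|\mathbf B\|_{2,1}\le C_\beta$ and $\min_{j\in\mathcal M_*}b_j\ge c_\beta n^{-\delta_{\min}}$.

**A4:** $s\le C_sn^{\delta_s}$ and $\log p\le C_pn^{\delta_p}$.

Our argument uses normality and the two lower bounds. The upper bounds serve only to compare our number of steps with theirs.

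### 3.2 Screening consistency

We begin with a finite-sample statement.

**Theorem 1.** *In model (1), suppose that for each $t$ the noise is $\mathcal N(0,\sigma^2\mathbf I)$ and the rows of $\mathbf X_t$ are IID $\mathcal N(0,\boldsymbol\Sigma_t)$ with $\Lambda_{\min}(\boldsymbol\Sigma_t)\ge\phi>0$. Suppose that $b_j\ge b>0$ for all $j\in\mathcal M_*$, and set*

$$
\gamma=\phi^2b,\qquad m=\lceil 3/\gamma\rceil .
$$

*If $m\le n-1$, then*

$$
\mathbb P[\mathcal M_*\subseteq\mathcal M^{(m)}]\ge1-2(p+1)^m\exp\!\Big(-\frac{(n-m)\gamma^2}{128}\Big). \tag{2}
$$

Substituting the rates in A2 and A3 gives the main theorem of Kolar and Xing.

**Theorem 2** (Kolar and Xing, 2010, Theorem 1). *In model (1), suppose that A1–A4 hold and that*

$$
\rho_n:=\frac{n^{1-6\delta_s-6\delta_{\min}}}{\max\{\log p,\log T\}}\to\infty . \tag{3}
$$

*Let*

$$
m^*_{\max}=\big\lfloor2^4\phi_{\min}^{-2}\phi_{\max}C_\beta^2C_s^2c_\beta^{-2}\,n^{2\delta_s+2\delta_{\min}}\big\rfloor .
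$$

*There are constants $C_1,C_2>0$ such that, for all large $n$, we have $m^*_{\max}\le n-1$ and*

$$
\mathbb P[\mathcal M_*\subseteq\mathcal M^{(m^*_{\max})}]\ge1-C_1\exp(-C_2\rho_n).
$$

**Remarks.** The proof shows more. The condition $n^{1-3\delta_{\min}}/\log p\to\infty$ is enough for screening within $O(n^{\delta_{\min}})$ steps, with failure probability at most $2\exp(-C_2n^{1-2\delta_{\min}})$. For $T=1$, this order for the number of steps is due to Zhang, Jiang and Lan (2018).

Theorem 1 allows any number of outputs and any dependence between them. By contrast, the two halves of A3 together force $s^2T\le C_\beta^2c_\beta^{-1}n^{\delta_{\min}}$.

The inequality that proves Theorem 1 also shows that the modified BIC does not stop too early.

**Theorem 3** (Kolar and Xing, 2010, Theorem 2). *Under the conditions of Theorem 2, $\mathbb P[\mathcal M_*\subseteq\mathcal M^{(\hat s)}]\to1$.*

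## 4 Conclusions

S-OMP screens successfully because the residual variance starts at one, stays non-negative, and falls by a fixed amount at every step while a relevant variable is missing. In the Gaussian model, one chi-squared bound carries this statement from the population to the sample. That transfer uses the normality assumed in A1 and A2. Arguments based on sample eigenvalues are longer, but remain useful for fixed designs and sub-Gaussian noise.

## 5 Appendix

### 5.1 Proof of Theorem 1

We show that: i) the population residual variance of a model missing a relevant variable can be lowered by $\gamma$ in one step; ii) the normalized RSS is close to this variance; and iii) the algorithm therefore gains at least $\gamma/2$ per step until it has found $\mathcal M_*$.

Let $(\mathbf x_t,y_t)\in\mathbb R^p\times\mathbb R$ denote a single observation from task $t$. For a non-random set $\mathcal M$ with $|\mathcal M|<n$, let $\boldsymbol\theta_t$ minimize $\mathbb E(y_t-\mathbf x_t'\boldsymbol\theta)^2$ over vectors $\boldsymbol\theta$ supported on $\mathcal M$. Put $r_t=y_t-\mathbf x_t'\boldsymbol\theta_t$ and $v_t=\mathbb Er_t^2$. Then $v_t\le\mathbb Ey_t^2=1$, and the normal equations give $\mathbb E[x_{t,j}r_t]=0$ for $j\in\mathcal M$. Define

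$$
V(\mathcal M)=\frac1T\sum_tv_t,\qquad
\hat V(\mathcal M)=\frac{\mathrm{RSS}(\mathcal M)}{T(n-|\mathcal M|)} .
$$

**Step i).** *If $J=\mathcal M_*\setminus\mathcal M$ is non-empty, then some $j\in J$ satisfies*

$$
V(\mathcal M\cup\{j\})\le V(\mathcal M)-\gamma. \tag{4}
$$

The vector $\mathbf u_t=\boldsymbol\beta_t-\boldsymbol\theta_t$ agrees with $\boldsymbol\beta_t$ outside $\mathcal M$, while $\boldsymbol\Sigma_t\mathbf u_t=\mathbb E[\mathbf x_tr_t]$ vanishes on $\mathcal M$. Hence

$$
\sum_{j\in J}\beta_{t,j}\,\mathbb E[x_{t,j}r_t]=\mathbf u_t'\boldsymbol\Sigma_t\mathbf u_t\ge\phi\sum_{j\in J}\beta_{t,j}^2 .
$$

Put $a_j=T^{-1}\sum_t\beta_{t,j}\mathbb E[x_{t,j}r_t]$. Averaging over $t$ gives $\sum_{j\in J}a_j\ge\phi\sum_{j\in J}b_j$, so $a_j\ge\phi b_j$ for some $j\in J$. Add this variable to the predictor of task $t$ with coefficient $\phi\beta_{t,j}$. Since $\mathbb Ex_{t,j}^2=1$,

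$$
V(\mathcal M\cup\{j\})\le\frac1T\sum_t\mathbb E(r_t-\phi\beta_{t,j}x_{t,j})^2
=V(\mathcal M)-2\phi a_j+\phi^2b_j\le V(\mathcal M)-\phi^2b_j .
$$

This proves (4). Taking $\mathcal M=\emptyset$ also shows that $\gamma\le1$.

**Step ii).** *With $d=n-|\mathcal M|$ and $0<\eta\le1$,*

$$
\mathbb P\big[|\hat V(\mathcal M)-V(\mathcal M)|>\eta\big]\le2e^{-d\eta^2/8}. \tag{5}
$$

The vector $\mathbf r_t=\mathbf y_t-\mathbf X_t\boldsymbol\theta_t$ has law $\mathcal N(0,v_t\mathbf I)$. It is jointly Gaussian with $\mathbf X_{t,\mathcal M}$ and uncorrelated with it, so the two are independent. The projection $\mathbf I-\mathbf H_{t,\mathcal M}$ annihilates $\mathbf X_t\boldsymbol\theta_t$ and has rank $d$ almost surely. Conditioning on $\mathbf X_{t,\mathcal M}$ therefore gives

$$
\|(\mathbf I-\mathbf H_{t,\mathcal M})\mathbf y_t\|_2^2=\|(\mathbf I-\mathbf H_{t,\mathcal M})\mathbf r_t\|_2^2=v_tQ_t,\qquad Q_t\sim\chi^2_d .
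$$

Thus $d(\hat V(\mathcal M)-V(\mathcal M))=T^{-1}\sum_tv_t(Q_t-d)$. For $|\lambda|\le1/4$, convexity of the exponential, $v_t\le1$ and Lemma 4 below give

$$
\mathbb Ee^{\lambda d(\hat V(\mathcal M)-V(\mathcal M))}\le\frac1T\sum_t\mathbb Ee^{\lambda v_t(Q_t-d)}\le e^{2d\lambda^2}.
$$

No independence between tasks is needed here. Markov's inequality with $\lambda=\pm\eta/4$ yields (5).

**Step iii).** Let $\mathcal E$ be the event that $|\hat V(\mathcal M)-V(\mathcal M)|\le\gamma/4$ for every $\mathcal M$ with $|\mathcal M|\le m$. There are at most $(p+1)^m$ such sets. By (5) and the union bound, $\mathbb P[\mathcal E]$ is at least the right side of (2).

Work on $\mathcal E$. Suppose that $k<m$ and $\mathcal M_*\not\subseteq\mathcal M^{(k)}$, and let $j$ be given by (4) for the set $\mathcal M^{(k)}$. The algorithm compares sets of equal size, so its choice minimizes $\hat V$ as well as RSS. Therefore

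$$
\hat V(\mathcal M^{(k+1)})\le\hat V(\mathcal M^{(k)}\cup\{j\})\le V(\mathcal M^{(k)})-\gamma+\frac\gamma4\le\hat V(\mathcal M^{(k)})-\frac\gamma2 . \tag{6}
$$

If $\mathcal M_*\not\subseteq\mathcal M^{(m)}$, then (6) holds for every $k<m$, and

$$
0\le\hat V(\mathcal M^{(m)})\le\hat V(\emptyset)-\frac{m\gamma}2\le\frac54-\frac32<0 .
$$

This is impossible, so $\mathcal M_*\subseteq\mathcal M^{(m)}$ on $\mathcal E$. ∎

### 5.2 Proof of Theorem 2

We apply Theorem 1 with $\phi=\phi_{\min}$ and $b=c_\beta n^{-\delta_{\min}}$. Since $\gamma\le1$, we have $m\le4/\gamma$.

*Number of steps.* The expression inside the floor in $m^*_{\max}$ equals

$$
\frac{16}{\gamma}\cdot\phi_{\max}\cdot(C_sn^{\delta_s})^2\cdot\frac{C_\beta^2}{b}.
$$

Each of the last three factors is at least one, because $\boldsymbol\Sigma_t$ has unit diagonal, $C_sn^{\delta_s}\ge s\ge1$, and $b\le\|\mathbf B\|_{2,1}^2\le C_\beta^2$. Hence $m\le m^*_{\max}$. Condition (3) forces $6\delta_s+6\delta_{\min}<1$, so $m^*_{\max}=O(n^{1/3})$. For large $n$, then, $m\le m^*_{\max}\le n/2$ and $\mathcal M^{(m)}\subseteq\mathcal M^{(m^*_{\max})}$.

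*Probability.* Condition (3) implies $\log p=o(n^{1-3\delta_{\min}})=o(n\gamma^3)$. Thus $m\log(p+1)\le n\gamma^2/512$ for large $n$, and the failure probability in (2) is at most

$$
2\exp\Big(\frac{n\gamma^2}{512}-\frac{n\gamma^2}{256}\Big)=2\exp\big(-C_2n^{1-2\delta_{\min}}\big)\le2\exp(-C_2\rho_n),
$$

where $C_2=\phi_{\min}^4c_\beta^2/512$. ∎

### 5.3 Proof of Theorem 3

Keep $\gamma$ and $m$ from Section 5.2, so that $\mathbb P[\mathcal E]\to1$. On $\mathcal E$, let $k_0\le m$ be the first index with $\mathcal M_*\subseteq\mathcal M^{(k_0)}$. For $k<k_0$, inequality (6) and $0<\hat V(\mathcal M^{(k)})\le5/4$ give

$$
\frac{\mathrm{RSS}(\mathcal M^{(k+1)})}{\mathrm{RSS}(\mathcal M^{(k)})}\le\frac{\hat V(\mathcal M^{(k+1)})}{\hat V(\mathcal M^{(k)})}\le1-\frac{2\gamma}5 .
$$

Since $p\ge n$ and $\log p=o(n\gamma)$, for large $n$ and all $k<k_0$ we get

$$
\mathrm{BIC}(\mathcal M^{(k+1)})-\mathrm{BIC}(\mathcal M^{(k)})\le-\frac{2\gamma}5+\frac{3\log p}n<0 .
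$$

The criterion decreases strictly up to $k_0$, so $\hat s\ge k_0$ on $\mathcal E$. ∎

### 5.4 A known result

The following bound is standard, and we include its proof.

**Lemma 4.** *If $Q\sim\chi^2_d$ and $|\lambda|\le1/4$, then $\mathbb Ee^{\lambda(Q-d)}\le e^{2d\lambda^2}$.*

*Proof.* Since $\mathbb Ee^{\lambda Q}=(1-2\lambda)^{-d/2}$,

$$
\log\mathbb Ee^{\lambda(Q-d)}=\frac d2\sum_{k\ge2}\frac{(2\lambda)^k}k\le d\lambda^2\sum_{l\ge0}2^{-l}=2d\lambda^2 .
$$

∎

## References

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *Proceedings of STOC*.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

Cheng, M.-Y., Feng, S., Li, G. and Lian, H. (2015). Greedy forward regression for variable screening. arXiv:1511.01124.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975.

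Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* 70, 849–911.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2019). Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

Kolar, M. and Xing, E. P. (2010). Ultra-high dimensional multiple output learning with simultaneous orthogonal matching pursuit: a sure screening approach. arXiv:1012.3880.

Kozbur, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. arXiv:0802.3364.

Li, J., Jia, W. and Song, W. (2026). Corrected profiled forward feature screening for ultrahigh dimensional partially linear models with measurement error. arXiv:2612.46830.

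Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20, 2807–2832.

Tropp, J. A., Gilbert, A. C. and Strauss, M. J. (2006). Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Processing* 86, 572–588.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* 104, 1512–1524.

Yu, Z., Dong, Y. and Zhu, L.-X. (2016). Trace pursuit: a general framework for model-free variable selection. *J. Amer. Statist. Assoc.* 111, 813–821.

Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.
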